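\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}

\begin{document}

\title{\bf Estimating Formation Homophily in Arbitrarily Sparse Dynamic Networks with Node Heterogeneity and Latent Traits}
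\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamic network model of Jiang, Yao and Yu (2026), which combines node heterogeneity with observed and latent homophily. Existing theory for models with all three features needs growing degrees. We show that the covariate coefficients for tie formation do not. Let the covariates and node parameters be bounded, the latent dimension fixed, and the initial network not too dense. Suppose that any change in the coefficients forces a proportional change in a fixed fraction of the formation probabilities, a condition we verify for absolute differences, same-category indicators with enough categories, and continuous dyadic covariates. Then two snapshots give an estimator and a finite-sample confidence set with error $O(\log^2N/\sqrt N)$, where $N$ is the order of the number of new ties. The bound does not involve the number of nodes and is optimal up to the logarithm. It follows from a general theorem on network models that are bilinear in the node parameters. Dissolution behaves differently. Three snapshots give the same rate for continuous dyadic covariates, but for absolute differences or indicators they may allow no consistent estimator at bounded degree. We do not claim that our procedure runs in polynomial time.
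\end{abstract}

\section{Introduction}

A basic purpose of network modeling is to measure how far observed similarity drives the making and breaking of ties. Two things get in the way. Some nodes are more active than others, and nodes also sort on traits that are not recorded. Both may be related to the observed covariates. Building on autoregressive network models \citep{jly,twoway} and the eigenmodel of \cite{hoff}, \cite{jyy} proposed a dynamic model with node heterogeneity, observed homophily and latent homophily together. Their theory is for dense networks. Many networks of interest, such as annual co-authorship networks, have only a few ties per node. This paper asks whether observed homophily can still be separated from the other two effects in that situation.

Node heterogeneity alone is no obstacle. Comparisons within groups of four nodes remove it from the logistic model, and the resulting estimators work at bounded degree \citep{graham,jochmans}. Further moment restrictions are given by \cite{bd} and \cite{cw}. In a dynamic model, \cite{dgs} remove even pair-specific effects, but such effects absorb covariates that are constant in time.

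Latent homophily has been handled by estimating the latent structure \citep{mmy,cfw,li} or by matching nodes with similar links \citep{zel}. Both need a growing amount of information per node. For linear panels with additive factors, \cite{zhu} and \cite{awz} allow factors too weak to be estimated, but they also have many observations per unit and no node effects multiplying the covariates. At bounded degree no node parameter can be estimated consistently, and latent structure of constant strength can be undetectable \citep{mns}. Elementary methods handle special designs. For example, counts can be aggregated when the covariates depend on finitely many node types. We know of no such result for general covariates, or even for absolute differences of continuous attributes.

In this paper we show that for tie formation it is the total number of ties that matters, and not the degrees. The reason is particular to the model of \cite{jyy}: its formation probabilities are bilinear in suitable node parameters. We prove that in every bilinear model, the difficulty of estimating a global parameter is governed by a noiseless identification problem, with no dependence on the number of nodes. This is a counterpart, for a nonconvex family of means, of the modulus of continuity theory for convex models \citep{dl,pw}. Table \ref{tab} places the result among earlier ones.

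\begin{table}[ht]
\centering\small
\caption{Guarantees for the coefficients of observed homophily}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Node & Latent & Dynamic & Bounded & Practical\\
 & heterogeneity & homophily & & degree & algorithm\\ \hline
\cite{graham} & $\checkmark$ & & & $\checkmark$ & $\checkmark$\\ \hline
\cite{mmy} & $\checkmark$ & $\checkmark$ & & & $\checkmark$\\ \hline
\cite{zel} & $\checkmark$ & $\checkmark$ & & & $\checkmark$\\ \hline
\cite{jyy} & $\checkmark$ & $\checkmark$ & $\checkmark$ & & $\checkmark$\\ \hline
This paper (formation) & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & \\ \hline
\end{tabular}
\end{table}

Let there be $p$ nodes, let the formation probabilities be of order $\rho$, and put $N=\rho p^2$. For bounded covariates and node parameters and a fixed latent dimension, our contributions are as follows.
\begin{itemize}
\item For any bilinear network model we construct a finite-sample confidence set. Its diameter is bounded by a trimmed identification modulus evaluated at order $\log^2N/\sqrt N$ (Theorem \ref{general}).
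\item If the design satisfies the identification condition (C2) and the initial network is not too dense, two snapshots give the formation coefficients at rate $\log^2N/\sqrt N$. This is optimal up to the logarithm, and the average degree may tend to zero (Theorem \ref{formation}). We need no initial value, eigenvalue gap or incoherence. For arbitrary designs, consistency whenever $N\to\infty$ is equivalent to uniform identification, both being required for all latent dimensions and parameter bounds (Corollary \ref{iff}).
\item Formation and dissolution are not symmetric problems. With three snapshots, the dissolution coefficients have the same rate for independent continuous dyadic covariates. For absolute differences or indicators and an empty initial network, their minimax error is at least of order $\min\{1,1/(p\rho)\}$ (Theorem \ref{dissolution}).
\end{itemize}

Section \ref{sec:model} gives the model and Section \ref{sec:est} the procedure. The results are in Section \ref{sec:theory}, and Section \ref{sec:sum} discusses their limits. Proofs are in the Appendix.

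We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. For arrays indexed by the pairs $i<j$ and a set $G$ of pairs, put
\[
\langle W,V\rangle=\frac1{p^2}\sum_{i<j}W_{i,j}V_{i,j},\qquad \|W\|^2=\langle W,W\rangle,\qquad \|W\|_G^2=\frac1{p^2}\sum_{(i,j)\in G}W_{i,j}^2 .
\]
The trimmed norm $\|W\|_{(\kappa)}$ is the minimum of $\|W\|_G$ over the sets $G$ that omit at most $\kappa p^2$ pairs. Kullback--Leibler divergence is denoted by $\KL$. Positive constants $c,C$ may change from line to line and never depend on $p$ or $\rho$.

\section{Models}\label{sec:model}

Let $\bX_t=(X^t_{i,j})$, $t=1,\ldots,n$, be undirected networks on $p$ nodes. We treat $\bX_1$ and the covariates $\bZ_{i,j}=\bZ_{j,i}\in\R^q$ as fixed. The pairs evolve as independent Markov chains with
\begin{align}\label{model}
P(X^t_{i,j}=1\mid X^{t-1}_{i,j}=0)&=\rho\,\theta_i\theta_j(\bZ_{i,j}^\top\bbeta+\bU_{i,1}^\top\bLambda_1\bU_{j,1})\equiv A_{i,j},\\
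P(X^t_{i,j}=0\mid X^{t-1}_{i,j}=1)&=\eta_i\eta_j(\bZ_{i,j}^\top\bnu+\bU_{i,2}^\top\bLambda_2\bU_{j,2})\equiv B_{i,j}.\nonumber
\end{align}
This is the model of \cite{jyy}, with a known sparsity scale $\rho\in(0,1]$ taken out of the $\theta_i$. We assume the following throughout.
\begin{itemize}
\item[(C1)] $\|\bZ_{i,j}\|_\infty\le1$, $\|\bbeta\|_2=\|\bnu\|_2=1$ and $\theta_i,\eta_i\in[1/K,K]$. For $k=1,2$, the traits $\bU_{i,k}\in\R^d$ satisfy $\|\bU_{i,k}\|_2\le1$, and $\bLambda_k$ is diagonal with $\|\bLambda_k\|_2\le K$.
\end{itemize}
A \emph{parameter value} is any point satisfying (C1). It is \emph{valid} if all $A_{i,j},B_{i,j}$ lie in $[0,1]$. The original model has $\|\bU_{i,k}\|_2=1$ and is included. Only the order of $\rho$ needs to be known, since a constant factor can be absorbed by enlarging $K$. The node parameters may depend on the covariates in any way, and $d$ is only an upper bound on the latent dimension.

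\section{Estimation}\label{sec:est}

\subsection{A bilinear representation}\label{sec:bil}

A \emph{bilinear model} has parameter $\vartheta=(\gamma,\xi_1,\ldots,\xi_p)\in\Gamma\times\Xi^p$ and mean array
\begin{equation}\label{bil}
a_{i,j}(\vartheta)=\xi_i^\top\bM_{i,j}(\gamma)\xi_j,\qquad i<j.
\end{equation}
Here $\Gamma\subset[-1,1]^s$ is compact, and $\Xi$ is a compact convex subset of the unit ball of $\R^m$. The known matrices satisfy $\|\bM_{i,j}(\gamma)\|_F\le1$ and $\|\bM_{i,j}(\gamma)-\bM_{i,j}(\gamma')\|_F\le\|\gamma-\gamma'\|_2$, and are otherwise arbitrary. For some $\rho>0$, the data $Y_{i,j}$ satisfy
\begin{equation}\label{mgf}
\E\exp\Big[\sum_{i<j}W_{i,j}\{Y_{i,j}-\rho a_{i,j}(\vartheta)\}\Big]\le\exp\Big(\rho\sum_{i<j}W_{i,j}^2\Big)\qquad\text{whenever }\|W\|_\infty\le1
\end{equation}
at the true $\vartheta$. This holds for independent Bernoulli, binomial or Poisson variables with means $\rho a_{i,j}$, because $e^w-1-w\le w^2$ for $|w|\le1$.

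For formation in \eqref{model}, take $\gamma=(\bbeta,\bLambda_1)$ and
\[
Y_{i,j}=(1-X^1_{i,j})X^2_{i,j},\qquad \xi_i=(\theta_i,\theta_i\bU_{i,1}),\qquad \bM_{i,j}=(1-X^1_{i,j})\,\diag(\bZ_{i,j}^\top\bbeta,\bLambda_1).
\]
Then $\xi_i$ ranges over the convex set $\{(t,v):1/K\le t\le K,\ \|v\|_2\le t\}$. We meet the normalizations above by rescaling $\gamma$, $\xi_i$ and $\bM_{i,j}$. This multiplies $\rho$ by a constant, at least one, that depends on $(q,d,K)$. We do so without further comment.

\subsection{The estimator and the confidence set}\label{sec:proc}

Let the target be a continuous vector function $\psi(\gamma)$. For a probability measure $\Pi$ on $\{W:\|W\|_\infty\le1\}$, define the loss
\begin{equation}\label{loss}
L(\vartheta)=\int\exp\big\{N\langle W,Y/\rho-a(\vartheta)\rangle-N\|W\|^2\big\}\,\Pi(dW),\qquad N=\rho p^2 .
\end{equation}
It is large when the residuals are correlated with an array to which $\Pi$ gives enough weight. By \eqref{mgf}, its expectation at the true parameter is at most one. It is thus an e-value in the sense of \cite{ghk}. We choose $\Pi$ from the design alone.

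\begin{quote}
{\bf Procedure for computing $\hat\psi$ and $\mathcal C$}

{\bf Input:} the data $Y$, a level $\alpha\in(0,1)$ and a resolution $r>0$.
\begin{enumerate}
\item Let $\mathcal D_r$ be the set of $(\vartheta,\vartheta')$ with $\|\psi(\gamma)-\psi(\gamma')\|_2\ge r$. Among the measures invariant under $W\mapsto-W$, choose $\Pi$ to maximize
\begin{equation}\label{game}
\min_{(\vartheta,\vartheta')\in\mathcal D_r}\int\exp\Big\{\frac N2\langle W,a(\vartheta)-a(\vartheta')\rangle-N\|W\|^2\Big\}\,\Pi(dW).
\end{equation}
If $\mathcal D_r$ is empty, take any such measure.
\item Let $\hat\vartheta$ minimize $L$ over $\Gamma\times\Xi^p$.
\end{enumerate}
{\bf Output:} $\hat\psi=\psi(\hat\gamma)$ and $\mathcal C=\{\psi(\gamma):L(\vartheta)\le1/\alpha\}$.
\end{quote}

\begin{remark}
The node parameters in $\hat\vartheta$ need not be close to the true ones. They only have to reproduce the aggregate features of the network that $\Pi$ examines. Least squares, in contrast, fits each node to its own few ties.
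\end{remark}

\section{Theoretical analysis}\label{sec:theory}

\subsection{A bound free of the number of nodes}

Define the trimmed identification modulus
\[
\omega_\kappa(\delta)=\sup\big\{\|\psi(\gamma)-\psi(\gamma')\|_2:\ \|a(\vartheta)-a(\vartheta')\|_{(\kappa)}\le\delta\big\}.
\]
It measures the ambiguity in the target when the whole mean array, apart from $\kappa p^2$ entries, is known to accuracy $\delta$.

\begin{theorem}\label{general}
Consider a bilinear model with $N\ge16$. There is a constant $C$, depending only on $m$ and $s$, with the following property. Suppose that for some $\kappa\in(0,1]$,
\[
r>\omega_\kappa(\delta_N),\qquad \delta_N=\frac C{\sqrt N}\Big\{\frac{\log^2N}{\sqrt\kappa}+\sqrt{\log(1/\alpha)}\Big\}.
\]
Then $\mathcal C$ has diameter at most $r$ for all data. Under \eqref{mgf}, it contains both $\psi(\gamma)$ and $\hat\psi$ with probability at least $1-\alpha$.
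\end{theorem}

Thus the target is estimated almost as well as if the mean array were known to accuracy $N^{-1/2}$, although that array cannot in general be estimated consistently when $N=O(p)$.

\begin{remark}
The main step is a rounding lemma (Lemma \ref{round}). If the procedure fails, there is a random pair of parameter values whose difference in means is invisible to linear statistics. The lemma turns it into one pair whose means are close. Its starting point is that a little side information makes a random vector nearly uncorrelated, an idea known as pinning or correlation rounding \citep{mont,brs,eldan,em}. One application gives only accuracy $N^{-1/4}$. We alternate it with a log-determinant reweighting that rescales each node separately, and repeat over $O(\log N)$ scales. Reweighting as a rounding device also appears in \cite{bks}.
\end{remark}

\subsection{Homophily in formation}

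We use the following condition on the covariates.
\begin{itemize}
\item[(C2)] There is $\kappa\in(0,1)$ such that any two parameter values satisfy $|A_{i,j}-A'_{i,j}|\ge\kappa\rho\|\bbeta-\bbeta'\|_2$ for at least $\kappa p^2$ pairs $i<j$.
\end{itemize}
This condition does not depend on $\rho$, and it does not require the node parameters to be identified.

\begin{theorem}\label{formation}
Let (C1) hold and $N\ge16$.

(i) Suppose that (C2) holds and $\bX_1$ has at most $\kappa p^2/2$ edges. Apply the procedure with $\psi=\bbeta$ and
\[
r=\frac C{\kappa^2}\cdot\frac{\log^2N+\sqrt{\log(1/\alpha)}}{\sqrt N},
\]
where $C$ is a large enough constant depending only on $(q,d,K)$. Then $\mathcal C$ has diameter at most $r$. At every valid parameter value, with probability at least $1-\alpha$, we have $\bbeta\in\mathcal C$ and $\|\hat\bbeta-\bbeta\|_2\le r$.

(ii) Let $q\ge2$, $d\ge1$, and let $K$ exceed a constant depending on $q$. For every design and every estimator based on $\bX_1,\ldots,\bX_n$, there is a valid parameter value at which $P\{\|\hat\bbeta-\bbeta\|_2\ge c(nN)^{-1/2}\}\ge1/4$, where $c>0$ is absolute.
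\end{theorem}

At bounded degree, $\rho\asymp1/p$, the rate is $p^{-1/2}\log^2p$. In dense networks it is $p^{-1}\log^2p$. For comparison, the bound of \cite{jyy} for dense networks and fixed $n$ is no smaller than order $p^{-1/2}$. It also needs either a consistent starting value for the latent term or a covariate matrix of negligible spectral norm. The latter fails for the first two designs below.

\begin{proposition}\label{designs}
Fix $c_0>0$ and let $p\ge2/c_0$. In each of the following cases (C2) holds, with $\kappa$ depending only on $(q,d,K,c_0)$.

(i) Absolute differences: $Z_{i,j,k}=|x_{i,k}-x_{j,k}|$ with $x_i\in[0,1]^q$. Each cube of the regular grid of mesh $1/(2R)$ contains at least $c_0p$ of the $x_i$, where $R$ is a certain integer depending on $(q,d)$.

(ii) Same-category indicators: $Z_{i,j,k}=\mathbf 1\{x_{i,k}=x_{j,k}\}$ with $x_i\in\{1,\ldots,R\}^q$ and $R\ge q(2d+3)$. Each combination of categories occurs at least $c_0p$ times.

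(iii) Dyadic covariates: the $\bZ_{i,j}\in[-1,1]^q$ are drawn independently, and $\E\{f(\bZ_{i,j})^2\}\ge c_0$ for every polynomial $f$ of degree at most two whose coefficient vector has unit length. Here the claim holds with probability tending to one as $p\to\infty$.
\end{proposition}

Independent attributes with a positive density satisfy (i) with probability tending to one. Covariates with uniformly bounded densities satisfy (iii).

Without (C2), Theorem \ref{general} still settles consistency. Consider a sequence of designs $(\bZ,\bX_1)$ with $p\to\infty$, and let $G_0$ be the set of pairs unlinked in $\bX_1$. Call $\bbeta$ \emph{uniformly identified} if, along every sequence of pairs of parameter values, $\|(A-A')/\rho\|_{G_0}\to0$ implies $\bbeta-\bbeta'\to0$.

\begin{corollary}\label{iff}
For any sequence of designs with $q$ fixed and $\|\bZ_{i,j}\|_\infty\le1$, the following are equivalent.

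(a) For every $d$ and $K$, $\bbeta$ is uniformly identified.

(b) For every $d$ and $K$, and every sequence $\rho$ with $\rho p^2\to\infty$, some estimator of $\bbeta$ based on $\bX_1,\bX_2$ is consistent uniformly over the valid parameter values.
\end{corollary}

\subsection{Homophily in dissolution}

The two lines of \eqref{model} have the same form, so Proposition \ref{designs} also shows that $B$ identifies $\bnu$. But dissolution is seen only on ties that have formed, and these are selected on the latent traits. Whether the selection can be undone depends on the covariates.

\begin{theorem}\label{dissolution}
Let (C1) hold and $n=3$.

(i) In case (iii) of Proposition \ref{designs}, there are $c,C$ depending only on $(q,d,K,c_0)$ such that the covariates have the following property with probability tending to one as $p\to\infty$. If $N\ge16$ and $\bX_1$ has at most $cp^2$ edges, then for each $\alpha\in(0,1)$ there is an estimator with
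\[
\|\hat\bnu-\bnu\|_2\le C\,\frac{\log^2N+\sqrt{\log(1/\alpha)}}{\sqrt N}
\]
with probability at least $1-\alpha$, at every valid parameter value.

(ii) Let $\bX_1$ be empty, $q\ge2$ and $d\ge4$, and let $K$ exceed an absolute constant. Suppose that the first covariate either takes values in $\{0,1\}$ or equals $|x_i-x_j|$ with $x_i\in[0,1]$. Then for every estimator there is a valid parameter value at which
\[
P\big[\|\hat\bnu-\bnu\|_2\ge c\min\{1,1/(p\rho)\}\big]\ge1/4,
\]
where $c>0$ is absolute.
\end{theorem}

\begin{remark}
Part (ii) describes a cohort of new ties followed for one period. Pairs that link despite unfavorable covariates tend to have favorable latent traits. If those traits also affect survival, the covariates appear to affect dissolution. At bounded degree, in designs (i) and (ii) of Proposition \ref{designs}, the same data therefore determine $\bbeta$ at nearly the parametric rate and do not determine $\bnu$.
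\end{remark}

\subsection{Dependent edges and longer sequences}

Theorem \ref{general} uses the data only through \eqref{mgf}, which gives two extensions of Theorem \ref{formation}(i).

First, suppose that the $Y_{i,j}$ keep their means but are dependent, and that the pairs can be split into $\chi$ classes with independence inside each class. By H\"older's inequality, as in \cite{janson}, \eqref{mgf} holds for $Y/\chi$ and $\rho/\chi$. The result then holds with $N/\chi$ in place of $N$.

Second, suppose that $A_{i,j}\le1/2$, $B_{i,j}\ge b_0>0$ and $n\ge C\log p$. At each step a pair is unlinked with conditional probability at least $\min(1/2,b_0)$. By Chernoff's bound, with probability at least $1-1/p$ every pair has at least $n_0=\lceil cn\rceil$ opportunities to form a tie, where $c,C$ depend on $b_0$. For a chain continued indefinitely, the number of formations in the first $n_0$ opportunities is binomial. Using this count as $Y_{i,j}$ gives the result with $n_0N$ in place of $N$ and probability at least $1-\alpha-1/p$. This matches Theorem \ref{formation}(ii) up to logarithms.

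\section{Summary and Discussion}\label{sec:sum}

In the model of \cite{jyy}, under (C1), (C2) and a not too dense initial network, node heterogeneity and latent homophily cost at most a logarithmic factor in the rate for the formation coefficients, however sparse the network is. Theorem \ref{general} applies to other models as well. For example, a block model with a Lipschitz link function and covariates is bilinear once $\xi_i$ ranges over a simplex, so identification must then be checked with mixed memberships.

Several questions remain. The procedure involves two large optimization problems, and we do not know whether its rate can be reached in polynomial time for all designs satisfying (C2). The factor $\log^2N$ may be improvable. The constant in Proposition \ref{designs}(i) comes from Ramsey theory and is not of practical size. Finally, Theorem \ref{dissolution}(ii) is specific to three snapshots, and complete tie lifetimes may carry enough further information to remove the selection effect.

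\appendix
\section{Appendix}

\subsection{Technical lemmas}

In this subsection $\mathcal X$ is a compact convex set of configurations $\xi=(\xi_1,\ldots,\xi_p)$ with $\xi_i\in\R^m$ and $\|\xi_i\|_2\le1$. We fix matrices with $\|\bM_{i,j}\|_F\le1$ and put $Q_{i,j}(\xi)=\xi_i^\top\bM_{i,j}\xi_j$. We also fix $0<\sigma\le1/2$ and put $\ell=\log(1+\sigma^{-2})>1$. All measures are probability measures.

The first lemma says that, after a mild reweighting, a bilinear form that is small under the joint law of two nodes is usually small under the product of their laws.

\begin{lemma}\label{white}
Let $\mu$ be a measure on $\mathcal X$ and $0<\epsilon\le1$. There is a measure $\mu_0\le e^{h_0}\mu$, where $h_0=576m^5\ell^2/\epsilon$, such that the matrices $\bS_i=\E_{\mu_0}\xi_i\xi_i^\top+\sigma^2\bI$ satisfy
\begin{equation}\label{wh}
\|\bS_i^{1/2}\bM_{i,j}\bS_j^{1/2}\|_F^2\le2\,\E_{\mu_0}Q_{i,j}^2+6\sigma^2
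\end{equation}
for all but at most $\epsilon p^2$ pairs.
\end{lemma}

\begin{proof}
Put $\lambda=288m^4\ell/\epsilon$ and $\Phi(\pi)=p^{-1}\sum_j\log\det(\E_\pi\xi_j\xi_j^\top+\sigma^2\bI)$. The values of $\Phi$ lie in an interval of length $m\ell$. Let $\mu_0$ minimize $\KL(\pi\|\mu)+\lambda\Phi(\pi)$. A minimizer exists by weak compactness and lower semicontinuity, and comparison with $\mu$ gives $\KL(\mu_0\|\mu)\le\lambda m\ell$.

Put $y_j=\bS_j^{-1/2}\xi_j$ and $\phi=p^{-1}\sum_j\|y_j\|_2^2$. Then $\E_{\mu_0}y_jy_j^\top\preceq\bI$ and $\|y_j\|_2\le1/\sigma$. For any $\pi$ define
\[
\bR_j(\pi)=\E_\pi y_jy_j^\top-\E_{\mu_0}y_jy_j^\top,\qquad D(\pi)=\frac1p\sum_j\big[\tr\,\bR_j(\pi)-\log\det\{\bI+\bR_j(\pi)\}\big]\ge0 .
\]
We have $\Phi(\pi)-\Phi(\mu_0)=\E_\pi\phi-\E_{\mu_0}\phi-D(\pi)$. Minimality of $\mu_0$ therefore gives
\begin{equation}\label{min}
\KL(\pi\|\mu)+\lambda\E_\pi\phi\ \ge\ \KL(\mu_0\|\mu)+\lambda\E_{\mu_0}\phi+\lambda D(\pi).
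\end{equation}
In particular $\mu_0$ minimizes the left side. By the Gibbs variational principle, $d\mu_0/d\mu=e^{-\lambda\phi}/z$ with $z=\E_\mu e^{-\lambda\phi}$, and the left side of \eqref{min} equals $\KL(\pi\|\mu_0)-\log z$. Taking $\pi=\mu_0$ gives $-\log z\le\lambda m\ell+\lambda m\le h_0$, which proves the density bound. For general $\pi$, \eqref{min} becomes
\begin{equation}\label{stein}
D(\pi)\le\KL(\pi\|\mu_0)/\lambda .
\end{equation}

From now on expectations are under $\mu_0$. Fix $i$, and let $f$ be an entry of $y_iy_i^\top$, so that $|f|\le\sigma^{-2}$ and $\E|f|\le1$. Let $f_\pm$ be its positive and negative parts, and let $\pi_\pm$ have density $(1+f_\pm)/(1+\E f_\pm)$ with respect to $\mu_0$. Then $\KL(\pi_\pm\|\mu_0)\le\ell$ and
\[
\Cov(f,y_jy_j^\top)=(1+\E f_+)\bR_j(\pi_+)-(1+\E f_-)\bR_j(\pi_-).
\]
We have $x-\log(1+x)\ge\min(x^2,1)/4$ for $x>-1$. So by \eqref{stein}, for each sign, $\|\bR_j(\pi_\pm)\|_2>1/(6m)$ for at most a fraction $144m^2\ell/\lambda$ of the $j$. There are $2m^2$ choices of entry and sign. Hence, outside a set of at most $\epsilon p$ indices $j$, all $m^2$ matrices $\Cov(f,y_jy_j^\top)$ have spectral norm at most $1/(2m)$.

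For such $j>i$ put $\widetilde\bM=\bS_i^{1/2}\bM_{i,j}\bS_j^{1/2}$, with rows $w_1^\top,\ldots,w_m^\top$. Then $Q_{i,j}^2=\sum_{a,b}y_{i,a}y_{i,b}\,w_a^\top y_jy_j^\top w_b$, and so
\begin{align*}
\E Q_{i,j}^2&\ge\tr\{(\bS_i-\sigma^2\bI)\bM_{i,j}(\bS_j-\sigma^2\bI)\bM_{i,j}^\top\}-\frac1{2m}\Big(\sum_a\|w_a\|_2\Big)^2\\
&\ge\|\widetilde\bM\|_F^2-3\sigma^2-\tfrac12\|\widetilde\bM\|_F^2 .
\end{align*}
The last step uses $0\preceq\bS_i-\sigma^2\bI\preceq\bI$ and $\|\bM_{i,j}\|_F\le1$. This is \eqref{wh}.
\end{proof}

The second lemma is known; see \cite{eldan} and \cite{em}. We recall the argument.

\begin{lemma}\label{channel}
Let $y$ be a bounded random vector with $\E\|y\|_2^2\le m$, and let $k>0$. There is a random variable $O$, generated from $y$ and independent noise, with mutual information $I(y;O)\le mk/2$ and $\E\|\Cov(y\mid O)\|_F^2\le m/k$.
\end{lemma}

\begin{proof}
Let $O_u=uy+\mathcal B_u$, where $\mathcal B$ is an independent standard Brownian motion. The capacity bound for the Gaussian channel gives $I(y;O_u)\le um/2$. The posterior mean satisfies $d\,\E(y\mid O_u)=\Cov(y\mid O_u)\,d\widetilde{\mathcal B}_u$, where $\widetilde{\mathcal B}$ is the innovation Brownian motion. By It\^o's isometry, $\int_0^k\E\|\Cov(y\mid O_u)\|_F^2\,du\le m$. Take $O=O_u$ for a suitable $u\le k$.
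\end{proof}

\begin{lemma}\label{round}
Suppose that a measure $\mu$ on $\mathcal X$ and a number $h\ge0$ satisfy $\|\E_\pi Q\|\le\sigma\sqrt{\KL(\pi\|\mu)+h}$ for all $\pi$. Then for every $\kappa\in(0,1]$ there is $\xi\in\mathcal X$ with
\[
\|Q(\xi)\|_{(\kappa)}\le C\sigma\big(\sqrt h+\ell^2/\sqrt\kappa\big),
\]
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
Put $J=\lceil\ell\rceil$ and $\epsilon=\kappa/(2J)$. Let $h_0$ be as in Lemma \ref{white}, and put $b_0=32m\sigma/\sqrt\epsilon$. Say that $\mu$ has property $\mathcal P(G,h,b,t)$ if
\[
\|\E_\pi Q\|_G\le\sigma\sqrt{\KL(\pi\|\mu)+h}+b\ \text{ for all }\pi,\qquad\text{and}\qquad\|Q(\xi)\|_G\le t\ \ \mu\text{-a.s.}
\]
We claim that if this holds with $t\ge\sigma$, then some $\mu'$ has property $\mathcal P(G',h',b',t')$, where $G'\subset G$ and
\begin{equation}\label{step}
|G\setminus G'|\le2\epsilon p^2,\quad h'=h+h_0+1,\quad b'=b+b_0,\quad t'=t/4+\sigma\sqrt{h'}+b'.
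\end{equation}

Take $\mu_0$ and $\bS_i$ from Lemma \ref{white}, and put $y_i=\bS_i^{-1/2}\xi_i$ and $\widetilde\bM_{i,j}=\bS_i^{1/2}\bM_{i,j}\bS_j^{1/2}$. The density bound gives
\begin{equation}\label{klshift}
\KL(\pi\|\mu)\le\KL(\pi\|\mu_0)+h_0\qquad\text{for all }\pi.
\end{equation}
Let $G'$ consist of the pairs in $G$ that satisfy both \eqref{wh} and $\E_{\mu_0}Q_{i,j}^2\le t^2/\epsilon$. Since $\E_{\mu_0}\|Q\|_G^2\le t^2$, at most $2\epsilon p^2$ pairs are lost. On $G'$ we have $\|\widetilde\bM_{i,j}\|_F^2\le8t^2/\epsilon$.

Let $\xi\sim\mu_0$. Apply Lemma \ref{channel} to $y=p^{-1/2}(y_1,\ldots,y_p)$ with $k=t^2/(32m\sigma^2)$, and let $\mu_O$ be the conditional law of $\xi$ given $O$. Since $\E\,\KL(\mu_O\|\mu_0)=I(y;O)$, Markov's inequality shows that the event
\[
\mathcal E=\big\{\KL(\mu_O\|\mu_0)\le2mk,\ \ \|\Cov(y\mid O)\|_F^2\le4m/k\big\}
\]
has probability at least $1/2$. By convexity $\bar\xi=\E(\xi\mid O)$ lies in $\mathcal X$. Let $\mu'$ be its law given $\mathcal E$. Bilinearity gives
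\[
\E_{\mu_O}Q_{i,j}-Q_{i,j}(\bar\xi)=\tr\{\widetilde\bM_{i,j}^\top\Cov(y_i,y_j\mid O)\}.
\]
Hence, on $\mathcal E$,
\begin{equation}\label{defect}
\|\E_{\mu_O}Q-Q(\bar\xi)\|_{G'}\le(8t^2/\epsilon)^{1/2}(4m/k)^{1/2}=b_0 .
\end{equation}
Apply the property of $\mu$ to $\pi=\mu_O$ and use \eqref{klshift}. On $\mathcal E$ this gives $\|Q(\bar\xi)\|_{G'}\le\sigma\sqrt{2mk+h'}+b'\le t'$, because $\sigma\sqrt{2mk}=t/4$. This is the second half of the property for $\mu'$.

For the first half, let $\KL(\pi'\|\mu')<\infty$. Reweight the law of $O$ by the density $(d\pi'/d\mu')(\bar\xi)\mathbf 1_{\mathcal E}/P(\mathcal E)$. Under the new law $\bar\xi\sim\pi'$, and its divergence from the old law is at most $\KL(\pi'\|\mu')+\log2$. Let $\pi$ be the average of $\mu_O$ under the new law. By data processing, $\KL(\pi\|\mu_0)\le\KL(\pi'\|\mu')+\log2$. Averaging \eqref{defect} and using \eqref{klshift},
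\[
\|\E_{\pi'}Q\|_{G'}\le\|\E_\pi Q\|_G+b_0\le\sigma\sqrt{\KL(\pi'\|\mu')+h'}+b'.
\]
This proves the claim.

The given $\mu$ has property $\mathcal P(G,h,0,1)$ with $G$ the set of all pairs. Put $\tau=\sigma\sqrt{h+J(h_0+1)}+Jb_0\ge\sigma$. The property is preserved when $t$ is increased, so we may apply \eqref{step} $J$ times with $t'=t/4+\tau$. At most $\kappa p^2$ pairs are removed in all, and the final value of $t$ is at most $4^{-J}+4\tau/3\le3\tau$. Finally, $Jh_0\le C\ell^4/\kappa$ and $Jb_0\le C\sigma\ell^{3/2}/\sqrt\kappa$. Almost every point under the last measure has the stated property.
\end{proof}

\subsection{Proof of Theorem \ref{general}}

By \eqref{mgf} and Markov's inequality, the true parameter has $L(\vartheta)\le1/\alpha$ with probability at least $1-\alpha$. On this event $L(\hat\vartheta)\le1/\alpha$ too. It remains to bound the diameter, and we may assume that $\mathcal D_r$ is not empty.

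By the symmetry of $\Pi$ and the Cauchy--Schwarz inequality, the integral in \eqref{game} is at most $\{L(\vartheta)L(\vartheta')\}^{1/2}$, whatever the data. So it suffices to show that the maximal value of \eqref{game} exceeds $1/\alpha$. Suppose that it does not.

Since $\mathcal D_r$ is symmetric, symmetrizing a measure $\Pi$ does not decrease \eqref{game}. The maximum over all $\Pi$ is therefore also at most $1/\alpha$. The integrand is continuous on a product of compact sets, so the minimax theorem for mixed strategies applies. It gives a measure $\mu_1$ on $\mathcal D_r$ such that $\Delta=a(\vartheta)-a(\vartheta')$ satisfies
\[
\E_{\mu_1}\exp\{(N/2)\langle W,\Delta\rangle\}\le\alpha^{-1}\exp(N\|W\|^2)\qquad\text{whenever }\|W\|_\infty\le1 .
\]
For any $\pi$ take $W=\E_\pi\Delta/4$, which is allowed because $\|\Delta\|_\infty\le2$. The inequality $\E_\pi f\le\KL(\pi\|\mu_1)+\log\E_{\mu_1}e^f$ then gives
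\begin{equation}\label{flat}
\|\E_\pi\Delta\|^2\le\frac{16}N\{\KL(\pi\|\mu_1)+\log(1/\alpha)\}.
\end{equation}

Partition $\Gamma\times\Gamma$ into at most $N^{C_1}$ cells of diameter at most $1/N$, where $C_1$ depends only on $s$. Condition $\mu_1$ on a cell of mass at least $N^{-C_1}$, and let $\mu$ be the resulting law of $(\xi,\xi')$. The cell contains a point $(\gamma_0,\gamma_0')$ with $\|\psi(\gamma_0)-\psi(\gamma_0')\|_2\ge r$. On the cell, $\Delta_0=a(\gamma_0,\xi)-a(\gamma_0',\xi')$ differs from $\Delta$ by at most $2/N$ in each entry. Any reweighting of $\mu$ is also a reweighting of the conditioned $\mu_1$. So \eqref{flat} gives, for all $\pi$,
\[
\|\E_\pi\Delta_0\|\le4\sqrt{2/N}\,\sqrt{\KL(\pi\|\mu)+h},\qquad h=\log(1/\alpha)+C_1\log N+1 .
\]

Now $\Delta_0/(2\sqrt2)$ has the form of $Q$ in dimension $2m$. The node vectors are $(\xi_i,\xi_i')/\sqrt2$, which range over a convex set, and the matrices are $\diag\{\bM_{i,j}(\gamma_0),-\bM_{i,j}(\gamma_0')\}/\sqrt2$. Lemma \ref{round} applies with $\sigma=2/\sqrt N$ and $\ell\le\log N$. It gives $\xi,\xi'\in\Xi^p$ with $\|a(\gamma_0,\xi)-a(\gamma_0',\xi')\|_{(\kappa)}\le\delta_N$. Hence $\omega_\kappa(\delta_N)\ge r$, a contradiction. \qed

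\subsection{Proofs of Theorem \ref{formation} and Corollary \ref{iff}}

\begin{proof}[Proof of Theorem \ref{formation}]
(i) Use the representation in Section \ref{sec:bil}. Remove the edges of $\bX_1$ and any $\kappa p^2/4$ further pairs. At least $\kappa p^2/4$ of the pairs in (C2) remain, so $\omega_{\kappa/4}(\delta)\le C\kappa^{-3/2}\delta$. Now apply Theorem \ref{general}.

(ii) Take $\theta_i^2=\eta_i^2=1/(6\sqrt q)$, and let both latent terms equal the constant $2\sqrt q$. All unit vectors $\bbeta,\bnu$ are then valid, with $A_{i,j}\in[\rho/6,\rho/2]$. Fix $\bnu$. By the chain rule, the divergence between the laws of the data under $\bbeta$ and $\bbeta'$ is at most $CnN\|\bbeta-\bbeta'\|_2^2$. Choose two unit vectors whose distance is a small multiple of $(nN)^{-1/2}$. The total variation distance is then at most $1/2$, and Le Cam's two-point bound gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
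Assume (a). Apply Theorem \ref{general} with $\kappa=N^{-1/2}$ and $\alpha=1/N$, so that $\delta_N\to0$. Since $\|a-a'\|\le\|a-a'\|_{(\kappa)}+2\sqrt\kappa$, uniform identification gives $\omega_\kappa(\delta_N)\to0$. This proves (b).

Suppose that (a) fails for some $(d,K)$. Then there are pairs of parameter values with $\delta_p=\|(A-A')/\rho\|_{G_0}\to0$ and $\bbeta-\bbeta'\not\to0$. Add one large constant to all entries of $A/\rho$ and $A'/\rho$, making them positive. This uses an extra latent coordinate proportional to $1/\theta_i$ or $1/\theta_i'$, so it stays in the model with $d+1$ and a larger $K$. Use the same valid dissolution parameters for both. Take $N=\min(\delta_p^{-1/2},p)\to\infty$. Both parameter values are valid for large $p$, and the total variation distance between the two laws of $\bX_2$ is at most $\sum_{G_0}|A_{i,j}-A'_{i,j}|\le N\delta_p\to0$. So (b) fails.
\end{proof}

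\subsection{Proof of Proposition \ref{designs}}\label{sec:designs}

Fix two parameter values and put $\delta=\|\bbeta-\bbeta'\|_2$, which we may assume positive. Then
\[
\Delta_{i,j}\equiv(A_{i,j}-A'_{i,j})/\rho=\sum_kg^k_{i,j}Z_{i,j,k}+H_{i,j},\qquad g^k_{i,j}=\beta_k\theta_i\theta_j-\beta_k'\theta_i'\theta_j',
\]
where $H$ has rank at most $2d$. For unit vectors $u,u'$ and $t,t'>0$,
\begin{equation}\label{ray}
\|tu-t'u'\|_2^2=(t-t')^2+tt'\|u-u'\|_2^2 .
\end{equation}
So every pair $(i,j)$ has some $k$ with $|g^k_{i,j}|\ge\delta_0\equiv\delta/(K^2\sqrt q)$. Call one such $k$ the color of the pair.

For (i) and (ii) we use two elementary facts. First, if $T$ is an $l\times l$ matrix and $H'$ has rank less than $l$, then some entry of $T+H'$ is at least $\sigma_{\min}(T)/l$ in absolute value. To see this, apply $T+H'$ to a null vector of $H'$. Second, consider disjoint node sets, each of size at least $v$. If every choice of one node from each set contains a pair with $|\Delta_{i,j}|\ge c\delta$, then there are at least $v^2$ such pairs. This is because a uniformly random choice contains a given pair with probability at most $v^{-2}$.

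\emph{Case (i).} For $\mathbf a\in\{1,\ldots,R\}^q$, choose one node in the cube $\prod_k[(2a_k-1)/(2R),a_k/R]$. Consider the pairs of chosen nodes whose indices increase strictly in every coordinate. Such a pair corresponds to a choice of a two-element subset in each coordinate. The product Ramsey theorem \citep{grs} states that, given $T$ and $q$, the following holds for large $R$: for any $q$-coloring of these choices there are sets $I_1,\ldots,I_q$ of size $2T$ such that all choices from $I_1,\ldots,I_q$ have one color. Call it $k$.

Write $I_k=\{n_1<\cdots<n_{2T}\}$. For $a,b\le T$, let node $i_a$ have index $n_{2a}$ in coordinate $k$ and $\min I_{k'}$ in each other coordinate $k'$. Let $j_b$ have index $n_{2b-1}$ in coordinate $k$ and $\max I_{k'}$ in the others. The differences in the other coordinates have a fixed sign, and in coordinate $k$ we use $|x-y|=(x-y)+2(y-x)_+$. This gives
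\[
\Delta_{i_a,j_b}=g^k_{i_a,j_b}w_{a,b}+H'_{a,b},\qquad w_{a,b}=2(x_{j_b,k}-x_{i_a,k})_+ ,
\]
where $H'$ has rank at most $2d+4$. If $a\ge b$ then $w_{a,b}=0$. If $a<b$ then $w_{a,b}\in[1/R,2]$ and $|g^k_{i_a,j_b}|\ge\delta_0$.

We have $g^k_{i_a,j_b}=\theta'_{i_a}\theta_{j_b}(u_a-v_b)$, where $u_a=\beta_k\theta_{i_a}/\theta'_{i_a}$ and $v_b=\beta_k'\theta'_{j_b}/\theta_{j_b}$. Put $e_{a,b}=|u_a-v_b|$. Say that a triple $a<b<c$ has type 1 if $e_{a,c}\le4e_{a,b}$, type 2 if this fails but $e_{a,c}\le4e_{b,c}$, and type 3 otherwise. Four indices $a<b<c<f$ cannot have all their triples of type 3, since then
\[
e_{a,f}\le e_{a,c}+e_{b,c}+e_{b,f}<(1/4+1/16+1/4)\,e_{a,f}.
\]
Let $l=2d+5$. By Ramsey's theorem for triples, if $T$ is large in terms of $d$, there are $a_0<\cdots<a_l$ whose triples all have type 1 or all have type 2.

Restrict the matrix $(g^k_{i_a,j_b}w_{a,b})$ to the rows $a_0,\ldots,a_{l-1}$ and the columns $a_1,\ldots,a_l$. It is upper triangular, with diagonal entries at least $\delta_0/R$ in absolute value. Each entry is at most $8RK^4$ times as large as the diagonal entry of its row (type 1) or of its column (type 2). It is thus the product of its diagonal part and a unit triangular matrix with bounded entries, and its least singular value is at least $c\delta$. The two facts above give (C2).

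\emph{Case (ii).} Split the nodes with each combination $\mathbf a$ of categories into two sets of size at least $c_0p/3$. Choose $i_{\mathbf a}$ from one and $j_{\mathbf a}$ from the other, and give $\mathbf a$ the color of $(i_{\mathbf a},j_{\mathbf a})$. Some color $k$ is used at least $R^q/q$ times. Hence some line in direction $k$ contains $2d+3$ points of color $k$. For $\mathbf a,\mathbf b$ among these points, covariate $k$ of $(i_{\mathbf a},j_{\mathbf b})$ equals $\mathbf 1\{\mathbf a=\mathbf b\}$ and all other covariates equal one. So $(\Delta_{i_{\mathbf a},j_{\mathbf b}})$ is a diagonal matrix with entries at least $\delta_0$ in absolute value, plus a matrix of rank at most $2d+2$. The two facts again give (C2).

\emph{Case (iii).} Each $\Delta_{i,j}$ is a polynomial in $\bZ_{i,j}$ of degree at most two, and its coefficient vector has length at least $c\delta$. Since $\bZ_{i,j}$ is bounded, the Paley--Zygmund inequality gives $P(|\Delta_{i,j}|\ge c_1\delta)\ge c_1$ for some $c_1>0$.

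To make this uniform, view $\Delta_{i,j}^2-t^2$, for fixed covariates, as a polynomial in the two parameter values and $t$. It has bounded degree and there are $O(p)$ variables. By the theorem of \cite{warren}, $u\ge v$ polynomials of bounded degree in $v$ real variables have at most $(Cu/v)^v$ sign patterns. So the array $(\mathbf 1\{|\Delta_{i,j}|\ge t\})$ takes at most $\exp(Cp\log p)$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E\sup\Big|\sum_{i<j}\big[\mathbf 1\{|\Delta_{i,j}|\ge t\}-P(|\Delta_{i,j}|\ge t)\big]\Big|\le Cp^{3/2}\sqrt{\log p}=o(p^2),
\]
where the supremum is over both parameter values and $t\ge0$. Markov's inequality gives (C2) with $\kappa=c_1/4$ and probability tending to one. \qed

\subsection{Proof of Theorem \ref{dissolution}}

(i) Put $Y_{i,j}=(1-X^1_{i,j})X^2_{i,j}(1-X^3_{i,j})$. These are independent Bernoulli variables. For pairs unlinked in $\bX_1$ the mean is $A_{i,j}B_{i,j}=\rho\tilde a_{i,j}$, where
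\[
\tilde a_{i,j}=\zeta_i^\top\{\diag(\bZ_{i,j}^\top\bbeta,\bLambda_1)\otimes\diag(\bZ_{i,j}^\top\bnu,\bLambda_2)\}\zeta_j,\qquad\zeta_i=\theta_i\eta_i(1,\bU_{i,1})\otimes(1,\bU_{i,2}).
\]
Let $\zeta_i$ range over the convex hull of its possible values. This gives a bilinear model containing the truth, in which $\zeta_{i,1}\ge K^{-2}$. Define $T_{\bbeta}v=\bbeta v^\top+v\bbeta^\top$, so that $\sqrt2\|v\|_2\le\|T_{\bbeta}v\|_F\le2\|v\|_2$. Take the target $\psi=T_{\bbeta}\bnu/\|T_{\bbeta}\bnu\|_F$.

As a function of $\bZ_{i,j}$, $\tilde a_{i,j}$ is a polynomial of degree two. Its quadratic part is $t\,\bZ_{i,j}^\top\psi\bZ_{i,j}$ with $t\ge K^{-4}/\sqrt2$. By \eqref{ray}, the coefficient vector of $\tilde a_{i,j}-\tilde a'_{i,j}$ has length at least $c\|\psi-\psi'\|_F$. The argument for case (iii) in Section \ref{sec:designs} now gives the analogue of (C2) for $\tilde a$ and $\psi$. As in the proof of Theorem \ref{formation}(i), we obtain confidence sets for $\psi$ and for $\bbeta$, each of level $1-\alpha/2$ and with diameter of the stated order.

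Choose unit vectors $(\hat\bbeta,\hat\bnu)$ compatible with both sets whenever there are any. With probability at least $1-\alpha$ the truth is compatible too. Put $v=\bnu/\|T_{\bbeta}\bnu\|_F$, and define $\hat v$ and $\hat\psi$ from $(\hat\bbeta,\hat\bnu)$ in the same way. Both $v$ and $\hat v$ have length in $[1/2,1]$, and
\[
\sqrt2\,\|v-\hat v\|_2\le\|T_{\bbeta}(v-\hat v)\|_F\le\|\psi-\hat\psi\|_F+2\|\bbeta-\hat\bbeta\|_2 .
\]
By \eqref{ray}, $\|\bnu-\hat\bnu\|_2\le2\|v-\hat v\|_2$, which proves (i).

(ii) Write $Z_1,Z_2$ for the first two covariates of a pair. Put $b=3$ if $Z_1$ is an indicator and $b=2$ if it is an absolute difference. Then $F=(Z_1+2)(Z_1-b)$ equals $-6$ in the first case and $(x_i-x_j)^2-4$ in the second. In both cases it is a symmetric bilinear form in at most three bounded node features. Let $\epsilon^2=c_2\min\{1,1/(p\rho)\}$, with $c_2$ small. For signs $s_i=\pm1$, compare
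\begin{align*}
A^0&=\rho(Z_1+2)/8,& B^0&=(Z_2+3)/8,\\
A^s&=\rho(Z_1+2+\epsilon s_is_j)/8,& B^s&=\{Z_2+3+\epsilon^2(Z_1-b)-\epsilon s_is_jF\}/8 .
\end{align*}
These come from valid parameter values when $d\ge4$ and $K$ is large. Their dissolution coefficients are $(0,1,0,\ldots)$ and $(\epsilon^2,1,0,\ldots)/\sqrt{1+\epsilon^4}$, which are at least $\epsilon^2/2$ apart. Let $P_0$ be the law of the data in the first model, and $P_1$ the mixture over independent uniform signs in the second. By Le Cam's bound, it suffices to show that their total variation distance is at most $1/2$.

The four values of $(X^2_{i,j},X^3_{i,j})$ have probabilities $(1-A)^2$, $A-A^2$, $AB$ and $A-AB$, all at least $c\rho$. Let $\bar P_{i,j}$ be the average of this law over $s_is_j=\pm1$, and $\bar P$ the product of the $\bar P_{i,j}$. The average of $A^s$ is $A^0$. By the choice of $F$, the average of $A^sB^s$ is exactly $A^0B^0$. The average of $(A^s)^2$ is $(A^0)^2+\rho^2\epsilon^2/64$. Hence $\KL(\bar P\|P_0)\le Cp^2\rho^3\epsilon^4\le Cc_2^2$.

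Given the signs, a pair has density $1+s_is_jv_{i,j}$ with respect to $\bar P_{i,j}$, where $v_{i,j}$ has mean zero and variance $\lambda_{i,j}\le\lambda\equiv C\rho\epsilon^2$. With expectations over independent uniform signs,
\[
1+\chi^2(P_1\|\bar P)=\E\prod_{i<j}(1+\lambda_{i,j}s_is_j)\le\E\prod_{i<j}(1+\lambda s_is_j)\le\E\exp\Big\{\frac\lambda2\Big(\sum_is_i\Big)^2\Big\}\le\frac1{\sqrt{1-p\lambda}} .
\]
The first inequality holds because every monomial in the signs has nonnegative mean. The last holds because the even moments of $\sum_is_i$ are at most those of a centered Gaussian with variance $p$. Since $p\lambda\le Cc_2$, both divergences are as small as required when $c_2$ is small. \qed

\end{document}
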